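# ROOT-n NORMALITY OF SERIES ESTIMATORS AT ALMOST EVERY AFFINE POSITION OF A ROUGH REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the distribution of $d$ regressors is not smooth, the known conditions for $\sqrt n$-consistency of series estimators require more than $d/2$ derivatives of the regression function. This paper shows that the requirement is due to a null set of values of a finite dimensional parameter.

Write the regression function as $F(a+Bx)$, where $F$ is continuous with Sobolev smoothness $s\in(0,d/2)$. The matrix $B$ may be $d\times d$, so no dimension reduction is assumed. Suppose the regressors are iid with a bounded density on a cube and a suitable sequence of $n^{1-o(1)}$ series terms is used. Then the least squares estimator of the coefficient of a bounded regressor in a semiparametric regression is $\sqrt n$-consistent and asymptotically normal for all $(a,B)$ outside a set of Hausdorff codimension at least $2s$. This codimension is sharp.

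The same upper bound holds for averages with missing outcomes, under overlap and a lower bound on the density. Polynomial, trigonometric, Fourier flexible form, and high order spline series are covered, the first three with boundary trimming in the case of averages. The results are pointwise in $(a,B)$. The positive results rest on one bias inequality that holds for arbitrary regressor values.

## 1. INTRODUCTION

Andrews (1991) proved that least squares (LS) series estimators of many linear estimands are asymptotically normal, without restricting the values of the regressors. To center the limit at the estimand, he required the approximation error to be $o(n^{-1/2})$. With $d$ regressors, $\kappa\le n$ terms, and $s$ derivatives, this error is of order $\kappa^{-s/d}$. Hence one needs $s>d/2$.

Later work has not removed this threshold. Newey (1997), Belloni et al. (2015), and Chen and Christensen (2015) permit faster growth of $\kappa$. For $\sqrt n$-estimable quantities, Donald and Newey (1994) and Newey and Robins (2018) show that smoothness $s^*$ of a feature of the regressor distribution, such as a propensity score, can substitute for smoothness of the regression function. Their weakest condition is $s+s^*>d/2$. Hirshberg and Wager (2021) dispense with $s^*$ for Donsker classes, which for Sobolev balls again means $s>d/2$.

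In the worst case nothing better is possible. No estimator of a mean with missing outcomes is uniformly $\sqrt n$-consistent when $s+s^*<d/2$; see Robins et al. (2009), and also Robins and Ritov (1997). With ten covariates and an unrestricted propensity score, the theory therefore asks for about five derivatives.

The purpose of this paper is to find how much of the parameter space is responsible for this requirement. Any regression function belongs to a finite dimensional family $F(a+Bx)$, obtained by shifting, rotating, and stretching its argument. We show that within every such family, any positive smoothness is enough at almost every $(a,B)$. This holds for regression coefficients and averages, in every dimension, under the design and truncation conditions of Section 3. The propensity score need only be measurable, and $F$ may have jumps. The estimator is ordinary LS with Eicker–White standard errors, and it makes no use of the family. The exceptional set has codimension at least $2s$ for $s<d/2$, and this value is attained.

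The reason is a finite sample inequality. The usual bound on the squared bias of such an estimator, relative to its variance, is $n\kappa^{-2s/d}$. After averaging over $(a,B)$, the factor $n$ is replaced by the largest number of observations in a cell of volume about $1/\kappa$. That number can be as small as a power of $\log n$.

Several ideas are borrowed. Ritov et al. (2014, Section 3.2) remark that the troublesome pairs of functions are improbable under independent infinite dimensional priors. Here both functions are fixed, and only finitely many parameters vary. A gain of $d/2$ derivatives is familiar from average-case numerical analysis (Ritter (2000)). Averaging over motions and dilations is a device from lattice point and discrepancy theory (Kendall (1948), Beck (1987)). We bound exceptional sets in the manner of Kaufman (1968) and Falconer (1982). To treat all sample sizes at once, we use an orthogonality property of LS exploited by Lai, Robbins, and Wei (1979).

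Section 2 treats non-random regressors. Section 3 gives primitive conditions for iid data. Section 4 shows that the dimension bound is attained. Proofs are in the Appendix.

## 2. ASYMPTOTIC NORMALITY WITH NON-RANDOM REGRESSORS

### 2.1. The Model, Estimands, and Estimators

The model is
$$Y_i=v_i'\beta+g(x_i)+U_i,\qquad i=1,\dots,n.\tag{2.1}$$
Here $\{(v_i,x_i):i\ge1\}$ is a non-random sequence, $x_i$ lies in a closed cube $\mathcal X\subset(0,2\pi)^d$, and $v_i$ may be absent. The regression function is
$$g=g_\theta,\qquad g_\theta(x)=F(a+Bx),\qquad \theta=(a,B)\in\mathbb R^p\times\mathbb R^{p\times d}=\mathbb R^D,\tag{2.2}$$
where $D=p(d+1)$. The choice $p=1$ gives a single index model. The choice $p=d$ imposes no structure on $g$. The smoothness of $F$ is denoted by $s$.

Let $\mathcal Q_m$ be the partition of $\mathcal X$ into $m^d$ congruent cubes, called cells. The series space $\mathcal Z_m$ is one of the following:

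- polynomials of degree at most $m$ in each coordinate;
- trigonometric polynomials of degree at most $m$ in each coordinate;
- the Fourier flexible form (FFF), which adds quadratic polynomials to the trigonometric space;
- tensor product splines with simple knots on $\mathcal Q_m$, of fixed order $r>s+d/2+1$.

We call the first three families *global*. Each space has dimension $\kappa\asymp m^d$. At sample size $n$ we use $m=m_n$.

The estimand is
$$\tau=\ell'\beta+\Gamma(g),\qquad \Gamma(g)=\int\partial^\gamma g\,d\eta,\qquad q=|\gamma|,\tag{2.3}$$
where $\eta$ is a finite signed measure on $\mathcal X$. This includes regression coefficients, integrals, and values and derivatives at a point.

We call $\tau$ *estimable* if some $W\in\mathbb R^n$ satisfies
$$\sum_iW_iv_i=\ell,\qquad \sum_iW_iz(x_i)=\Gamma(z)\quad\forall z\in\mathcal Z_m.\tag{2.4}$$
Let $W_n$ be the shortest solution. The estimator obtained by substituting any LS fit into (2.3) is $\hat\tau=W_n'Y$. Define
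$$V_n=|W_n|^2,\qquad \nu_n(g)=\sum_iW_{ni}g(x_i)-\Gamma(g),\qquad \hat V_n=\sum_iW_{ni}^2\hat U_i^2,$$
where $\hat U_i$ is the LS residual. Thus $V_n$ is the variance under unit error variances, $\nu_n(g)$ is the bias, and $\hat V_n$ is the Eicker–White variance estimator.

Let $P$ be the LS projection matrix. Finally, put
$$N_n=\max_{Q\in\mathcal Q_m}\#\{i\le n:x_i\in Q\},\qquad e_m=m^{2q}\sum_{Q\in\mathcal Q_m}|\eta|(Q)^2 .$$

### 2.2. Assumptions and Results

Throughout, $H^s$ is the $L^2$ Sobolev space and $\dim$ is Hausdorff dimension.

**ASSUMPTION A:** The $U_i$ are independent with mean zero, $\inf_iEU_i^2>0$, and $\{U_i^2\}$ is uniformly integrable.

**ASSUMPTION B:** $F\in H^s_{\rm loc}(\mathbb R^p)$ for some $s>q$. Either $F\in C^q$, or $q=0$ and $F$ is a locally bounded Borel function whose discontinuities form a set of dimension at most $p-2s$.

**ASSUMPTION C:** (i) $\tau$ is estimable for $n$ large, and $|\log V_n|=O(\log n)$.

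(ii) $m_n\ge n^c$ for some $c>0$ and $n$ large, and $\{m_1,\dots,m_n\}$ has $n^{o(1)}$ distinct elements.

(iii) $N_n+e_{m_n}/V_n\le m_n^{\omega+o(1)}$ for some $\omega\in[0,2s)$.

**ASSUMPTION D:** $\sum_iW_{ni}^2P_{ii}/V_n\to0$.

**THEOREM 1:** *Suppose Assumption B holds and $\Theta\subset\mathbb R^D$ is a bounded Borel set. There is a constant $C$, not depending on $n$, $m$, $\ell$, $\eta$, or the regressors, such that whenever $\tau$ is estimable,*
$$\int_\Theta\nu_n(g_\theta)^2\,d\theta\le Cm^{-2s}(N_nV_n+e_m).$$

**THEOREM 2:** *Under Assumptions B and C, there is a Lebesgue null Borel set $\Xi\subset\mathbb R^D$ with*
$$\dim\Xi\le\max\{D-2s+\max(2q,\omega),\,0\}\tag{2.5}$$
*such that the following hold for every $\theta\notin\Xi$.*

*(a) $\nu_n(g_\theta)/V_n^{1/2}\to0$.*

*(b) If Assumptions A and D also hold, then $(\hat\tau-\tau)/\hat V_n^{1/2}\xrightarrow{d}N(0,1)$.*

COMMENTS: 1. Neither theorem restricts the eigenvalues of the design matrix or the sup norm of the LS projection.

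2. Suppose $N_n\le Cn/m^d$ and $e_m\le CN_nV_n$. By Theorem 1, the set of $\theta\in\Theta$ at which the absolute bias exceeds $\varepsilon V_n^{1/2}$ has measure at most $Cn/(\varepsilon^2m^{2s+d})$. The bound is uniform over such designs and over bounded sets of $F$ in $H^s$. Thus the usual undersmoothing condition for a point value, $\kappa\gg n^{d/(2s+d)}$, replaces $\kappa\gg n^{d/(2s)}$. The former is compatible with $\kappa=o(n)$ for every $s>0$.

3. The set $\Xi$ depends on $F$, the regressors, the estimand, and the series spaces. A particular $\theta$ may lie in it, and convergence is not claimed to be uniform in $\theta$. There is therefore no conflict with the minimax lower bounds.

### 2.3. Discussion of the Assumptions

Assumption B holds if $F$ is Hölder of some order greater than $s$. For $q=0$ and $s<1/2$, it also holds for piecewise smooth functions with jumps across finitely many smooth hypersurfaces.

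Assumption C(i) only rules out variances that change faster than every power of $n$. The counting condition in C(ii) is met by rounding any sequence $m_n\le n$ down to a power of two.

Lemma A-2(c) shows that $e_m\le CN_nV_n$ for coefficients, integrals against bounded functions, and point values and derivatives. For these estimands, C(iii) only limits the crowding of the regressors.

Assumption D follows from $\max_iP_{ii}\to0$, which Andrews (1991) imposes. Section 3 does not need the latter condition.

## 3. RANDOM REGRESSORS

We now take the data to be iid and allow missing outcomes. The regression uses only the observations with $T_i=1$, and we set $W_{ni}=0$ when $T_i=0$.

**ASSUMPTION E:** (i) $(v_i,x_i,T_i,U_i)$ are iid and $x_i$ has a bounded density $f$ on $\mathcal X$. Given $(v_i,x_i,T_i)$, the error has mean zero and a variance that is bounded above and away from zero.

(ii) Assumption C(ii) holds, $m_n^d\log n/n\to0$, and $n\le m_n^{d+\omega+o(1)}$ for some $\omega\in[0,2s)$.

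EXAMPLE I (semiparametric regression). Here $T_i=1$, $q=0$, and $\tau=\ell'\beta$ with $\ell\ne0$. The vector $v_i$ is bounded. With $\tilde v_i=v_i-E(v_i|x_i)$, the matrix $\Sigma=E\tilde v_i\tilde v_i'$ is nonsingular. Put $\psi_i=\ell'\Sigma^{-1}\tilde v_i$.

In the next two examples $v_i$ is absent, and both $f$ and $\pi(x)=\Pr(T_i=1|x_i=x)$ are bounded away from zero on $\mathcal X$. The weights $\phi$ and $w$ are bounded and not almost everywhere zero. If the series is global, they vanish near the boundary of $\mathcal X$. In both examples,
$$\psi_i=T_i\phi(x_i)/(\pi(x_i)f(x_i)).$$

EXAMPLE II (integrals). Here $q=0$ and $\tau=\int\phi g\,dx$.

EXAMPLE III (sample averages and average derivatives). Here
$$\tau=\frac1n\sum_{i=1}^nw(x_i)\partial^\gamma g(x_i),\qquad q=|\gamma|\in\{0,1\},\qquad \phi=(-1)^q\partial^\gamma(wf).$$
When $q=1$, we require that $wf$, extended by zero, be Lipschitz on $\mathbb R^d$ and that $m_n^{d+2}/n\to0$.

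**THEOREM 3:** *Suppose Assumptions B and E hold. In each of Examples I–III there is a non-random Borel set $\Xi$ satisfying (2.5) such that, for every $\theta\notin\Xi$,*
$$\sqrt n(\hat\tau-\tau)=\frac1{\sqrt n}\sum_{i=1}^n\psi_iU_i+o_p(1)\qquad\text{and}\qquad n\hat V_n\xrightarrow{p}E\psi_i^2U_i^2>0 .$$

COMMENTS: 1. For $q=0$, let $m_n$ be the largest power of two with $m_n^d\le n/\log^2n$. Then $\omega=0$, and this one sequence works for every $s>0$. For splines, any order $r>d/2+1$ gives the conclusion at almost every $\theta$, because $s$ can be reduced.

2. Take splines, $q=0$, and $w=1$ in Example III. As an estimator of $Eg(x_i)$, $\hat\tau$ then has influence function $g(x_i)-Eg(x_i)+T_iU_i/\pi(x_i)$. Apply this to both treatment arms. Outside the union of the two exceptional sets, the regression estimator of the average treatment effect attains the bound of Hahn (1998). No continuity of $\pi$ or $f$ is needed.

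3. With $p=q=1$ and $T_i=1$, Example III is the index estimator of Andrews (1991) with a trimming weight. He noted that its $\sqrt n$-consistency was unproved. Take $m_n$ to be the largest power of two with $m_n^{d+2}\le n/\log n$, so that $\omega=2$. Theorem 3 gives $\sqrt n$-consistency of the average derivatives at almost every $\theta$, in any dimension, when $F\in C^1\cap H^s_{\rm loc}$ for some $s>1$.

## 4. THE SIZE OF THE EXCEPTIONAL SET

The next result shows that (2.5) cannot be improved when $q=\omega=0$.

**THEOREM 4:** *Fix $d,p\ge1$, $s\in(0,d/2)$, any of the four series families, and any $\{m_n\}$ that satisfies Assumption E(ii) with $\omega=0$. There are a continuous $F\in H^s_{\rm loc}(\mathbb R^p)$ and a continuous $h:\mathcal X\to[-1/4,1/4]$ with the following property.*

*In Example I, let $x_i$ be uniform, let $v_i\in\{0,1\}$ have $\Pr(v_i=1|x_i)=1/2+h(x_i)$, and let $U_i\sim N(0,1)$ be independent of the regressors. Then*
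$$\dim\{\theta:\sqrt n(\hat\beta-\beta)\ne O_p(1)\}=D-2s.$$

COMMENTS: 1. The theorem concerns the series estimator. It does not say that every estimator fails on so large a set.

2. The functions $g$ for which $\hat\beta$ is $\sqrt n$-consistent form a linear space. Adding one of them to a bad function therefore leaves it bad. In contrast, almost every affine change of its argument, however small, makes it good.

## APPENDIX

Constants $C,c>0$ may change from line to line. The *spectrum* of a function is the support of its Fourier transform. For $\sigma\in(q,s]$, let $\mathcal H_\sigma=H^{\sigma+d/2}(\mathbb R^d)\subset C^q$, with
$$\|h\|_\sigma^2=\int|\hat h(\xi)|^2(1+|\xi|)^{2\sigma+d}d\xi.$$
A *functional* is a finite sum of maps $h\mapsto\int\partial^\gamma h\,d\eta$, with $|\gamma|\le q$ and $\eta$ a finite signed measure on $\mathcal X$. For a functional $\nu$, put $\hat\nu(\xi)=\nu(e^{i\xi'\cdot})$. Its norm in the dual of $\mathcal H_\sigma$ satisfies
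$$\|\nu\|_*^2=c\int|\hat\nu(\xi)|^2(1+|\xi|)^{-2\sigma-d}d\xi.$$

A *$t$-measure*, for $0<t<D$, is a compactly supported probability measure on $\mathbb R^D$ that gives mass at most $C\rho^{D-t}$ to each ball of radius $\rho$. It vanishes on sets of dimension less than $D-t$. By Frostman's lemma, each Borel set of dimension greater than $D-t$ carries a $t$-measure (Mattila (1995, Ch. 8)).

Theorem 1 follows from two lemmas.

**LEMMA A-1:** *Under Assumption B, the bound $\int\nu(g_\theta)^2d\mu\le C\|\nu\|_*^2$ holds for all functionals $\nu$ in each of two cases:*

*(a) $\mu$ is Lebesgue measure on a bounded set and $\sigma=s$;*

*(b) $\mu$ is a $t$-measure and $q<\sigma<s-t/2$.*

PROOF: After multiplying $F$ by a smooth cutoff, we may assume that it has compact support. Fix $K>pd+d+2\sigma$. We first show that
$$\int|\hat\nu(B'u)|^2(1+|B|)^{-K}dB\le C(1+|u|)^{2\sigma}\|\nu\|_*^2,\qquad u\in\mathbb R^p.\tag{A.1}$$
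By rotation invariance, $B'u$ can be replaced by $|u|b$, where $b'$ is the first row of $B$. Integrating out the other rows leaves the weight $C(1+|b|)^{-K'}$ with $K'>2d+2\sigma$.

For $|u|\ge1$, substitute $\xi=|u|b$ and use
$$(1+|\xi|/|u|)^{-K'}\le|u|^{d+2\sigma}(1+|\xi|)^{-d-2\sigma}.$$
For $|u|<1$, use $|\hat\nu(\xi)|\le C(1+|\xi|)^{\sigma+d/2}\|\nu\|_*$. This bound comes from applying $\nu$ to $e^{i\xi'x}$ times a fixed smooth cutoff equal to one near $\mathcal X$. These two cases give (A.1).

For a function $G$ on $\mathbb R^p$, write $G_\theta(x)=G(a+Bx)$. The Fourier transform of $a\mapsto\nu(G_\theta)$ is $\hat G(u)\hat\nu(B'u)$. Plancherel's theorem and (A.1) give
$$\int\nu(G_\theta)^2(1+|B|)^{-K}d\theta\le C\|\nu\|_*^2\int|\hat G(u)|^2(1+|u|)^{2\sigma}du.\tag{A.2}$$
Taking $G=F$ proves (a).

For (b), take a smooth Littlewood–Paley decomposition $F=\sum_{k\ge0}F_k$, and put $J_k(\theta)=\nu((F_k)_\theta)$. Since $\mathcal X$ is bounded, $J_k$ has spectrum in a ball of radius $C2^k$ about the origin, and it grows at most polynomially. Hence $J_k=J_k*\Phi_k$, where $\Phi_k=2^{kD}\Phi(2^k\cdot)$ for a fixed even Schwartz function $\Phi$. By the Cauchy–Schwarz inequality, $J_k^2\le CJ_k^2*|\Phi_k|$.

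Summing over dyadic annuli and using the compact support of $\mu$ gives
$$(|\Phi_k|*\mu)(\theta)\le C2^{kt}(1+|\theta|)^{-K}.$$
Together with (A.2), this yields $\int J_k^2d\mu\le C2^{k(t+2\sigma-2s)}\|\nu\|_*^2$. The $L^2(\mu)$ norms of the $J_k$ are therefore summable.

It remains to check that $\sum_kJ_k(\theta)=\nu(g_\theta)$ for $\mu$-almost all $\theta$. If $F\in C^q$, the partial sums of $\sum F_k$ converge in $C^q$. In the other case of Assumption B, they are uniformly bounded and converge at continuity points of $F$. For each $x$, the set of $\theta$ for which $a+Bx$ is a discontinuity point has dimension at most $D-2s$, so it is $\mu$-null. Fubini's theorem and bounded convergence finish the proof. ∎

Write $|u|_m^2=\sum_{Q\in\mathcal Q_m}\sup_Q|u|^2$. The Cauchy–Schwarz inequality gives
$$\Big|\sum_iW_iu(x_i)\Big|\le N_n^{1/2}|W|\,|u|_m.\tag{A.3}$$
We also use the Plancherel–Pólya inequality. If $u\in L^2(\mathbb R^d)$ has spectrum in $\{|\xi|\le R\}$, then
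$$|u|_m^2\le C(R+m)^d\|u\|_{L^2}^2.\tag{A.4}$$
To verify it, reproduce $u$ by convolution with a Schwartz kernel at scale $1/(R+m)$, apply the Cauchy–Schwarz inequality, and sum the suprema of the kernel over cells.

**LEMMA A-2:** *Let $\sigma\in(q,s]$.*

*(a) There are linear maps $\Pi_m:\mathcal H_\sigma\to\mathcal Z_m$ with $|\partial^\gamma(h-\Pi_mh)|_m\le Cm^{|\gamma|-\sigma}\|h\|_\sigma$ for all $|\gamma|\le q$.*

*(b) For a functional $\Gamma$, put $[\Gamma]=\sup\{|\Gamma(h-\Pi_mh)|:\|h\|_\sigma\le1\}$. If $\nu(h)=\sum_iW_ih(x_i)-\Gamma(h)$ vanishes on $\mathcal Z_m$, then*
$$\|\nu\|_*^2\le Cm^{-2\sigma}N_n|W|^2+2[\Gamma]^2.$$
*For $\Gamma$ as in (2.3), $[\Gamma]^2\le Cm^{-2\sigma}e_m$.*

*(c) Suppose $\eta$ is a point mass, or $q=0$ and $\eta$ has a bounded density. Then $e_m\le CN_nV_n$ for $m$ large, whenever $\tau$ is estimable.*

PROOF: (a) It suffices to consider large $m$ and $\|h\|_\sigma=1$. Split $h=\sum_Rh_R$ over $R=1,2,4,\dots$ into dyadic frequency bands, with $h_R$ having spectrum in $\{|\xi|\le R\}$. By (A.4), for each fixed $\gamma$,
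$$|\partial^\gamma h_R|_m\le C(R+m)^{d/2}R^{|\gamma|-\sigma-d/2}.\tag{A.5}$$
For $|\gamma|\le q$, the sum of these bounds over $R>cm$ is $O(m^{|\gamma|-\sigma})$.

For the global families it remains to approximate $h^0=\sum_{R\le cm}h_R$, whose Fourier transform has $L^1$ norm at most $C$. For polynomials, use the Taylor polynomial of $h^0$ of degree $m$. If $c$ is small, the Taylor remainder of $e^{i\xi'x}$ is $O(e^{-m})$ in $C^q(\mathcal X)$, uniformly over $|\xi|\le cm$.

For the trigonometric and FFF families, multiply $h^0$ by a smooth cutoff supported in $(0,2\pi)^d$ and equal to one near $\mathcal X$. Use the Fourier partial sum of degree $m$. For $c\le1/2$, each omitted coefficient, of index $j$, is $O(|j|^{-K})$ for every $K$. In both cases the error is smaller than every power of $1/m$.

For splines, use a local quasi-interpolant (Schumaker (2007, Ch. 12)). On each cell $Q$ it satisfies
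$$|\partial^\gamma\Pi_mu|\le Cm^{|\gamma|}\sup_{Q^+}|u|,\qquad |\partial^\gamma(u-\Pi_mu)|\le Cm^{|\gamma|-r}\sup_{Q^+}|\nabla^ru|,$$
where $Q^+$ consists of a bounded number of cells around $Q$. Use the first bound for $R>m$ and the second for $R\le m$. By (A.5), the resulting sums are
$$C\sum_{R>m}m^{|\gamma|}R^{-\sigma}\qquad\text{and}\qquad C\sum_{R\le m}m^{|\gamma|-r+d/2}R^{r-\sigma-d/2}.$$
Both are $O(m^{|\gamma|-\sigma})$.

(b) Use $\nu(h)=\nu(h-\Pi_mh)$, part (a), and (A.3). The bound on $[\Gamma]$ is the Cauchy–Schwarz inequality over cells.

(c) By (2.4) and (A.3), $\Gamma(z)^2\le N_nV_n|z|_m^2$ for $z\in\mathcal Z_m$. The case $\eta=0$ is trivial.

For a bounded density, fix $h\in C_c^\infty$ with $\Gamma(h)\ne0$ and take $z=\Pi_mh$. Then $N_nV_n\ge cm^{-d}\ge ce_m$.

For a unit mass at $x_0$, take $h(x)=h_0(\varepsilon m(x-x_0))$, with $h_0\in C_c^\infty$ and $\partial^\gamma h_0(0)=1$. Then $\|h\|_\sigma\le C(\varepsilon m)^\sigma$. For $z=\Pi_mh$, part (a) gives $\Gamma(z)\ge(\varepsilon^q-C\varepsilon^\sigma)m^q$ and $|z|_m\le C_\varepsilon$. Fixing $\varepsilon$ small gives $N_nV_n\ge cm^{2q}$. ∎

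PROOF OF THEOREM 1: By (2.4), $\nu_n$ vanishes on $\mathcal Z_m$. Combine Lemmas A-1(a) and A-2(b). ∎

The bounds of Theorem 1 need not be summable over $n$, so Theorem 2 requires a maximal inequality. Define
$$r_{ni}(g)=g(x_i)-\sum_jP_{ij}g(x_j),\qquad \mathcal B_n(\theta)^2=\nu_n(g_\theta)^2+\sum_iW_{ni}^2r_{ni}(g_\theta)^2 .$$
The second term controls the effect of approximation error on $\hat V_n$. Since $W_n$ is linear in the estimand, $\mathcal B_n(\theta)$ is a seminorm in the estimand.

**LEMMA A-3:** *Let $\mu$ and $\sigma$ be as in Lemma A-1(b). Fix $m$ and an estimand $\ell'\beta+\Gamma(g)$, with $\Gamma$ any functional. Suppose it is estimable for all $n$ in a set $\mathcal N\subset\{1,\dots,\bar n\}$. Let $\bar N$ and $\bar V$ be the maxima of $N_n$ and $V_n$ over $\mathcal N$, and let $\Lambda=\log_2(2\bar n)$. Then*
$$\int\max_{n\in\mathcal N}\mathcal B_n^2\,d\mu\le C\Lambda^4m^{-2\sigma}\bar N\bar V+C[\Gamma]^2.$$

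PROOF: Pad all weight vectors with zeros. For $n<n'$ in $\mathcal N$, the vector $W_n$ solves (2.4) at sample size $n'$, and $W_{n'}$ is the shortest solution. Hence
$$|W_n-W_{n'}|^2=V_n-V_{n'}.$$

List $\mathcal N$ as $n_0<\dots<n_J$. For a dyadic interval $I=(j,j']\subset(0,J]$, put $W_I=W_{n_{j'}}-W_{n_j}$. The squared lengths telescope over intervals of equal size, so $\sum_I|W_I|^2\le\Lambda\bar V$. Each $W_n-W_{n_0}$ is a sum of at most $\Lambda$ of the $W_I$. As in the Rademacher–Menshov argument, every linear form $\mathcal L$ therefore satisfies
$$\max_n\mathcal L(W_n-W_{n_0})^2\le\Lambda\sum_I\mathcal L(W_I)^2.$$

Take $\mathcal L(W)=\sum_iW_ig_\theta(x_i)$. Each $W_I$ annihilates $\mathcal Z_m$, so Lemmas A-1(b) and A-2(b) apply to it, as well as to $\nu_{n_0}$. They give
$$\int\max_n\nu_n(g_\theta)^2d\mu\le C\Lambda^2m^{-2\sigma}\bar N\bar V+C[\Gamma]^2.\tag{A.6}$$
Taking $\mathcal L$ to be each coordinate in turn gives $\sum_i\max_nW_{ni}^2\le C\Lambda^2\bar V$.

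For $n\ge i$, the functional $-r_{ni}$ is the bias for the estimand $v_i'\beta+g(x_i)$. That estimand has $V_n=P_{ii}\le1$ and $e_m=1$. Hence (A.6) gives
$$\int\max_{n\in\mathcal N,\,n\ge i}r_{ni}(g_\theta)^2d\mu\le C\Lambda^2m^{-2\sigma}\bar N.$$
Multiply by $\max_nW_{ni}^2$, sum over $i$, and add (A.6). ∎

PROOF OF THEOREM 2: Let $\Xi$ be the Borel set on which $\mathcal B_n^2/V_n$ does not tend to zero. Suppose (2.5) fails. Then $\Xi$ carries a $t$-measure $\mu$ with $t<2s-\max(2q,\omega)$. Choose $\sigma$ with
$$\max(2q,\omega)<2\sigma<2s-t.\tag{A.7}$$

Group the integers $n\in(2^k,2^{k+1}]$ by the values of $m_n$ and $\lfloor\log_2V_n\rfloor$. By Assumption C there are $2^{o(k)}$ groups. For each group and $k$ large, Lemmas A-3 and A-2(b) give
$$\int\max_n(\mathcal B_n^2/V_n)\,d\mu\le Ck^4m^{\omega-2\sigma+o(1)}\le2^{-ck}.$$
These bounds are summable over groups and $k$. Thus $\mathcal B_n^2/V_n\to0$ $\mu$-almost everywhere, contradicting $\mu(\Xi)=1$. This proves (2.5) and part (a).

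For (b), $W_n=PW_n$ implies $W_{ni}^2\le P_{ii}V_n$. Hence
$$\big(\max_iW_{ni}^2/V_n\big)^2\le\sum_iW_{ni}^2P_{ii}/V_n\to0.$$
Put $\Omega_n=\sum_iW_{ni}^2EU_i^2\asymp V_n$. Lindeberg's theorem gives $W_n'U/\Omega_n^{1/2}\xrightarrow{d}N(0,1)$. The weak law for weighted sums of uniformly integrable variables gives $\sum_iW_{ni}^2U_i^2/\Omega_n\xrightarrow{p}1$.

Finally, $\hat U_i-U_i=r_{ni}(g_\theta)-(PU)_i$, so
$$E\sum_iW_{ni}^2(\hat U_i-U_i)^2\le\mathcal B_n(\theta)^2+C\sum_iW_{ni}^2P_{ii}.\tag{A.8}$$
For $\theta\notin\Xi$ this is $o(V_n)$. Thus $\hat V_n/\Omega_n\xrightarrow{p}1$, and (b) follows from (a). ∎

Theorem 3 uses a sampling inequality. For global series it is local, because the design matrix may be very ill conditioned. Rakhmanov (2007) gives sharper interior bounds for univariate polynomials on equispaced points.

For global series, fix closed cubes $Q_0\subset\operatorname{int}Q_1$ and $Q_1\subset\operatorname{int}\mathcal X$, with the weights $\phi$ and $w$ supported in $Q_0$. For splines, set $Q_0=Q_1=\mathcal X$.

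**LEMMA A-4:** *There is an integer $A$ such that, for $m$ large and all $z\in\mathcal Z_m$,*
$$\|\nabla z\|_{L^2(Q_0)}\le Cm\|z\|_{L^2(Q_1)},\qquad \|z\|^2_{L^2(Q_1)}\le Cm^{-d}\sum_{Q\in\mathcal Q_{Am}}\inf_Qz^2 .$$

PROOF: Consider a global family and closed cubes $Q'\subset\operatorname{int}Q''$. Nazarov (1994) shows that a sum $S$ of $K$ exponentials $c_je^{i\lambda_jy}$, with real $\lambda_j$, satisfies
$$\sup_I|S|\le(C|I|/|I'|)^{K-1}\sup_{I'}|S|$$
for each interval $I$ and each subset $I'$ of positive measure. In any one coordinate, $z$ is a locally uniform limit of such sums with $K\le2m+3$, because $y=\lim_{\varepsilon\to0}(e^{i\varepsilon y}-1)/(i\varepsilon)$.

Take $I'$ to be the part of a side of $Q'$ on which $z^2$ is at most twice its mean over that side. Applying the inequality in each coordinate in turn gives
$$|z(x)|\le\|z\|_{L^2(Q')}\prod_{j=1}^d(2+|x^{(j)}|)^{Cm},\qquad x\in\mathbb R^d.\tag{A.9}$$

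Choose a cube strictly between $Q'$ and $Q''$. Convolve its indicator, in each coordinate, with the probability density proportional to $(\sin y/y)^{2J}$. Call the result $\chi$. For each $\varepsilon>0$, that density is at most $CJ(2+|y|)^{-cJ}$ on $|y|\ge\varepsilon$. Each factor of $\chi$ thus obeys a bound of the same form outside the corresponding side of $Q''$.

Let $J$ be a sufficiently large multiple of $m$. Then $0\le\chi\le1$, $\chi\ge1/2$ on $Q'$, and $|\nabla\chi|\le Cm$. The function $u=z\chi$ has spectrum in $\{|\xi|\le Cm\}$, and (A.9) gives
$$\|u\|_{L^2(\mathbb R^d\setminus Q'')}\le\|z\|_{L^2(Q')}.$$

With $(Q',Q'')=(Q_0,Q_1)$, we get $\|\nabla u\|_{L^2}\le Cm\|u\|_{L^2}\le Cm\|z\|_{L^2(Q_1)}$. Since $\chi\nabla z=\nabla u-z\nabla\chi$, the first claim follows.

With $(Q',Q'')=(Q_1,\mathcal X)$, we get $\|u\|_{L^2}\le3\|u\|_{L^2(\mathcal X)}$. Applying (A.4) to $\nabla u$ gives
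$$\sum_{Q\in\mathcal Q_{Am}}|Q|(\operatorname{osc}_Qu)^2\le CA^{-2}\|u\|^2_{L^2(\mathcal X)}.$$
For $A$ large, it follows that $\|u\|^2_{L^2(\mathcal X)}\le4\sum_Q|Q|\inf_Qu^2$. The second claim follows because $|u|\le|z|$ everywhere and $|u|\ge|z|/2$ on $Q_1$.

For splines take $u=z$. The gradient and oscillation bounds follow cell by cell from the equivalence of norms on polynomials of fixed degree. ∎

PROOF OF THEOREM 3: *Step 1: the weights.* We show that $\tau$ is estimable with probability tending to one and that
$$|nW_n-\psi|^2=o_p(n),\qquad \psi=(\psi_1,\dots,\psi_n)'.\tag{A.10}$$
By Lemma A-2(a), the $L^2(f)$ distance from any bounded function to $\mathcal Z_m$ tends to zero.

In Example I, let $M$ be the residual projection for the series terms alone. Let $v$ and $\tilde v$ be the matrices with rows $v_i'$ and $\tilde v_i'$. Then $E|M(v-\tilde v)|^2=o(n)$ and $E|(I-M)\tilde v|^2\le C\kappa=o(n)$. Hence $|Mv-\tilde v|^2=o_p(n)$ and $v'Mv/n\xrightarrow{p}\Sigma$. Since $W_n=Mv(v'Mv)^{-1}\ell$, (A.10) holds.

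In Examples II and III, Chernoff's bound shows that, with probability tending to one, each cell of $\mathcal Q_{Am}$ contains at least $cn/m^d$ observations with $T_i=1$. Lemma A-4 then gives
$$\|z\|^2_{L^2(Q_1)}\le\frac Cn\sum_iT_iz(x_i)^2\qquad\forall z\in\mathcal Z_m.\tag{A.11}$$
Let $z_1,\dots,z_\kappa$ be a basis of $\mathcal Z_m$ that is orthonormal in $L^2(Q_1)$. For a functional $\Delta$, put $S(\Delta)=\sum_j\Delta(z_j)^2$. Under (A.11), $\Delta$ is estimable and its weight vector has squared length at most $CS(\Delta)/n$.

Let $\Gamma(h)=\int\phi h$, and take $\Delta(h)=\Gamma(h)-n^{-1}\sum_i\psi_ih(x_i)$. This has mean zero, so $ES(\Delta)\le C\kappa/n\to0$. Its weight vector is $W_n-P\psi/n$, where $W_n$ is the weight vector of $\Gamma$. Also, $E|(I-P)\psi|^2=o(n)$. This proves (A.10) in Example II.

For Example III and a set $I$ of indices, define
$$\Delta_I(h)=\sum_{i\in I}\{w(x_i)\partial^\gamma h(x_i)-\Gamma(h)\}.$$
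The summands are iid with mean zero, by integration by parts when $q=1$. Lemma A-4 and Lemma A-2(a) give, respectively,
$$ES(\Delta_I)\le C|I|m^{d+2q},\qquad E\,[\Delta_I]^2\le C|I|m^{2q-2\sigma}.\tag{A.12}$$
For the second bound, $h\mapsto\Delta_I(h-\Pi_mh)$ is a sum of independent centered elements of the Hilbert space dual to $\mathcal H_\sigma$, each of norm at most $Cm^{q-\sigma}$.

The estimand is $\Gamma+\Delta_{(0,n]}/n$. The weight vector of the second term has squared length $O_p(m^{d+2q}/n^2)=o_p(1/n)$. This proves (A.10) in Example III.

*Step 2: the bias.* Let $\Xi$ be the set of $\theta$ for which $n\mathcal B_n(\theta)^2$ does not tend to zero in probability. It is Borel by Fubini's theorem. Suppose (2.5) fails, and choose a $t$-measure $\mu$ on $\Xi$ and $\sigma$ as in (A.7).

Let $G_n$ be the event that $N_n\le Cn/m_n^d$ and that the fixed estimand, $\ell'\beta$ or $\Gamma$, is estimable with $V_n\le C/n$. In Examples II and III, require (A.11) also. For $C$ large, Step 1 and Chernoff's bound give $\Pr(G_n)\to1$.

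For each realization of the regressors, apply Lemma A-3 to
$$\mathcal N=\{n\in(2^k,2^{k+1}]:m_n=m,\ G_n\text{ occurs}\}.$$
The fixed estimand has $[\Gamma]^2\le Cm^{-2\sigma-d}$. For it we obtain the deterministic bound
$$\int\max_{n\in\mathcal N}n\mathcal B_n^2\,d\mu\le Ck^42^km^{-d-2\sigma}\le2^{-ck}.$$

In Example III we must also treat $\Delta_{(0,n]}/n$. The interval $(0,n]$ is a disjoint union of at most $k+2$ dyadic subintervals $I$ of $(0,2^{k+1}]$. The lengths of all such subintervals add to $(k+2)2^{k+1}$. Apply Lemma A-3 to each $\Delta_I$, with $\bar V\le C2^{-k}S(\Delta_I)$. The seminorm property and (A.12) give, for this part of the estimand,
$$E\int\max_{n\in\mathcal N}n\mathcal B_n^2\,d\mu\le Ck2^{-k}\sum_IE\big\{k^4m^{-d-2\sigma}S(\Delta_I)+[\Delta_I]^2\big\}\le Ck^6m^{2q-2\sigma}\le2^{-ck}.$$

There are $2^{o(k)}$ values of $m$ for each $k$, so all these bounds are summable. Hence, for $\mu$-almost every $\theta$, $1_{G_n}n\mathcal B_n^2\to0$ almost surely. Since $\Pr(G_n)\to1$, this gives $\mu(\Xi)=0$, a contradiction.

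*Step 3: the limit.* Let $\theta\notin\Xi$. The bias is $o_p(n^{-1/2})$. By (A.10), the conditional variance of $n^{-1/2}(nW_n-\psi)'U$ is $o_p(1)$. This gives the linear representation.

Likewise, (A.10) and the law of large numbers give $n\sum_iW_{ni}^2U_i^2\xrightarrow{p}E\psi_i^2U_i^2$. Since $\psi_i$ is bounded,
$$n\sum_iW_{ni}^2P_{ii}\le2|nW_n-\psi|^2/n+C\operatorname{tr}(P)/n=o_p(1).$$
The conditional version of (A.8) now allows $U_i$ to be replaced by $\hat U_i$. ∎

For Theorem 4, let $x_i$ be uniform and let $M$ be as in Step 1. In matrix products, a function stands for its vector of values at $x_1,\dots,x_n$. Let $a_1$ be the first entry of $a$ and $b'$ the first row of $B$. Fix $2s<t<t'<d$. The energy of a density $\varphi$ on $\mathbb R^D$ is
$$\mathcal I(\varphi)=\iint\frac{\varphi(\theta)\varphi(\theta')}{|\theta-\theta'|^{D-t'}}\,d\theta\,d\theta'=c\int|\hat\varphi(\xi)|^2|\xi|^{-t'}d\xi .$$
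A set that carries a probability measure of finite energy has dimension at least $D-t'$. See Mattila (1995, Chs. 8 and 12) for both facts.

**LEMMA A-5:** *Let $h^0$ and $F^0$ be smooth. Let $\varphi$ be a smooth probability density with compact support in $\{\theta:b\in[1,2]^d\}$. Fix $k\ge1$ and $\varepsilon>0$. Put $\lambda=n^{1/d}$ and*
$$F^1(y)=F^0(y)+2^{-k}\lambda^{-s}\cos(\lambda y_1).$$
*For all large $n$ there are a smooth function $h^1$ and a smooth probability density $\varphi^1$ such that:*

*(i) $\sup_{\mathcal X}|h^1-h^0|\le\varepsilon$;*

*(ii) $\operatorname{supp}\varphi^1\subset\operatorname{supp}\varphi$ and $\mathcal I(\varphi^1)\le\mathcal I(\varphi)+2^{-k}$;*

*(iii) $\Pr(|(h^1)'MF^1_\theta|>k\sqrt n)>1-1/k$ for all $\theta\in\operatorname{supp}\varphi^1$.*

PROOF: Limits are as $n\to\infty$, with $k$, $h^0$, $F^0$, and $\varphi$ fixed. We have $m/\lambda\to0$ and $m=\lambda^{1-o(1)}$. Put
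$$L=\lambda^{t/d},\qquad \mathcal J=\{j\in\mathbb Z^d:Lj\in[\lambda/2,3\lambda]^d\},\qquad \alpha=\frac{|\mathcal J|^{-1/2}}{\log n}\asymp\frac{\lambda^{t/2}}{\sqrt n\log n}.$$
With independent standard normal $\zeta_j$ and $\zeta_j^*$, independent of the regressors, set
$$h^1(x)=h^0(x)+\alpha\sum_{j\in\mathcal J}\{\zeta_j\cos(Lj'x)+\zeta_j^*\sin(Lj'x)\}.$$
The added term is Gaussian with variance $\log^{-2}n$, and its gradient is $O_p(n^C)$ uniformly. A union bound over a grid of polynomial size shows that its supremum on $\mathcal X$ is $o_p(1)$.

*The bias at resonant parameters.* Fix $\rho>0$ with $\rho\sup_{\mathcal X}|x|\le1/64$. Call $\theta\in\operatorname{supp}\varphi$ *resonant* if $|\lambda b-Lj|\le\rho$ for some $j\in\mathbb Z^d$. For $n$ large, $j\in\mathcal J$. Put $u(x)=\cos(\lambda a_1+Lj'x)$. We claim that, uniformly over resonant $\theta$,
$$\Pr(u'Mu\ge n/16)\to1.\tag{A.13}$$

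For $z\in\mathcal Z_m$, each segment of $\mathcal X$ parallel to the first axis splits into $O(m)$ intervals on which $z$ does not change sign. For the FFF, this follows from Rolle's theorem, since the third derivative is trigonometric. The frequency of $u$ along the segment is at least $\lambda/2$, and $\lambda/m\to\infty$. Hence the set $\{uz\le0,\ |u|\ge1/2\}$ has probability at least $1/3-o(1)$, uniformly in $z$.

As $z$ varies, these sets form a Vapnik–Chervonenkis class of dimension at most $\kappa$. The expected supremum of the difference between empirical and true probabilities is therefore at most $C(\kappa/n)^{1/2}$ (van der Vaart and Wellner (1996, Chs. 2.6 and 2.14)). With probability tending to one, each such set contains at least $n/4$ observations, and on it $(u-z)^2\ge1/4$. This proves (A.13).

By Lemma A-2(a) with $\sigma=s$, applied to a cutoff of the smooth function $F^0_\theta$,
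$$|u'MF^0_\theta|\le C(nN_n)^{1/2}m^{-s}=O_p(nm^{-s-d/2})=o_p(n\lambda^{-s}).$$
Also, $|\cos(\lambda a_1+\lambda b'x)-u(x)|\le1/64$ on $\mathcal X$. Thus $u'MF^1_\theta\ge2^{-k}\lambda^{-s}n/32$ with probability tending to one.

Rotating $(\zeta_j,\zeta_j^*)$ shows that $h^1$ equals $\alpha\zeta u$ plus an independent term, with $\zeta\sim N(0,1)$. Conditioning on everything except $\zeta$ gives
$$\Pr(|(h^1)'MF^1_\theta|\le k\sqrt n)\le C\lambda^{s-t/2}\log n+o(1)\to0,\tag{A.14}$$
uniformly over resonant $\theta$. The probability is over both the regressors and the Gaussian coefficients.

*A density on the resonant set.* Let $\varrho_0$ be a smooth probability density supported in the ball of radius $\rho$ about the origin. Define
$$\varrho(\theta)=L^d\sum_{j\in\mathbb Z^d}\varrho_0(\lambda b-Lj)=\sum_{l\in\mathbb Z^d}\hat\varrho_0(2\pi l/L)e^{i\xi_l'\theta},$$
where $\xi_l$ equals $2\pi\lambda l/L$ in the $b$ coordinates and zero elsewhere. Then $\varrho\varphi$ is supported on resonant parameters. Since $\lambda/L\to\infty$, we have $\int\varrho\varphi\to1$.

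The rapid decay of $\hat\varphi$ gives $\sum_l|\hat\varphi(\xi-\xi_l)|\le C$ and, for $l\ne0$, $\int|\hat\varphi(\xi-\xi_l)||\xi|^{-t'}d\xi\le C|\xi_l|^{-t'}$. By the Cauchy–Schwarz inequality and $t'<d$,
$$\mathcal I((\varrho-1)\varphi)\le C\sum_{l\ne0}|\hat\varrho_0(2\pi l/L)|^2(\lambda|l|/L)^{-t'}\le CL^d\lambda^{-t'}=C\lambda^{t-t'}\to0.$$
Since $\mathcal I^{1/2}$ is a norm, $\mathcal I(\varrho\varphi)\to\mathcal I(\varphi)$.

By (A.14), Fubini's theorem, and Markov's inequality, the Gaussian coefficients can be fixed so that (i) holds and the inequality in (iii) holds on a set of $\varrho\varphi$-mass $1-o(1)$. The set where that inequality holds is open, by Fatou's lemma.

Multiply $\varrho\varphi$ by a smooth cutoff with values in $[0,1]$, supported in that set and retaining mass $1-o(1)$. This does not increase the energy. Normalizing gives $\varphi^1$. ∎

PROOF OF THEOREM 4: Theorem 3 gives the upper bound. For the lower bound, choose pairs $2s<t_j<t_j'<d$ with $t_j'\to2s$. Give each $j$ an initial density as in Lemma A-5. Choose a sequence $j(1),j(2),\dots$ in which every positive integer occurs infinitely often.

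Start with $h=F=0$. At stage $k$, apply Lemma A-5 with the pair and the current density that belong to $j(k)$. This updates $h$, $F$, and that density, at a sample size $n_k>n_{k-1}$. Choose the stages so that the sup norms of all increments add to at most $1/4$, and those after stage $k$ add to at most $1/n_k$.

The limits $h$ and $F$ are continuous, and $|h|\le1/4$. The $k$-th increment of $F$ has local $H^s$ norm $O(2^{-k})$, so $F\in H^s_{\rm loc}$. At $n=n_k$, the later stages change $h'Mg_\theta$ by at most a constant.

For fixed $j$, the densities have nested compact supports and bounded energies. By lower semicontinuity, a weak limit point has finite energy. It is carried by the intersection $K_j$ of the supports, so $\dim K_j\ge D-t_j'$. For $\theta\in K_j$, Lemma A-5(iii) shows that $|h'Mg_\theta|/\sqrt n\to\infty$ in probability along $\{n_k:j(k)=j\}$.

Finally, $M$ annihilates constants, so
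$$\hat\beta-\beta=\frac{h'Mg_\theta+\tilde v'Mg_\theta+v'MU}{v'Mv}.$$
The denominator lies in $(0,n]$ with probability tending to one. The last two terms in the numerator have mean zero and variance $O(n)$. Hence $\sqrt n(\hat\beta-\beta)$ is not bounded in probability for any $\theta\in\bigcup_jK_j$. This set has dimension at least $D-2s$. ∎

## REFERENCES

Andrews, D. W. K. (1991): "Asymptotic Normality of Series Estimators for Nonparametric and Semiparametric Regression Models," *Econometrica*, 59, 307–345.

Beck, J. (1987): "Irregularities of Distribution I," *Acta Mathematica*, 159, 1–49.

Belloni, A., V. Chernozhukov, D. Chetverikov, and K. Kato (2015): "Some New Asymptotic Theory for Least Squares Series," *Journal of Econometrics*, 186, 345–366.

Chen, X., and T. M. Christensen (2015): "Optimal Uniform Convergence Rates and Asymptotic Normality for Series Estimators under Weak Dependence and Weak Conditions," *Journal of Econometrics*, 188, 447–465.

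Donald, S. G., and W. K. Newey (1994): "Series Estimation of Semilinear Models," *Journal of Multivariate Analysis*, 50, 30–40.

Falconer, K. J. (1982): "Hausdorff Dimension and the Exceptional Set of Projections," *Mathematika*, 29, 109–115.

Hahn, J. (1998): "On the Role of the Propensity Score in Efficient Semiparametric Estimation of Average Treatment Effects," *Econometrica*, 66, 315–331.

Hirshberg, D. A., and S. Wager (2021): "Augmented Minimax Linear Estimation," *Annals of Statistics*, 49, 3206–3227.

Kaufman, R. (1968): "On Hausdorff Dimension of Projections," *Mathematika*, 15, 153–155.

Kendall, D. G. (1948): "On the Number of Lattice Points inside a Random Oval," *Quarterly Journal of Mathematics*, 19, 1–26.

Lai, T. L., H. Robbins, and C. Z. Wei (1979): "Strong Consistency of Least Squares Estimates in Multiple Regression II," *Journal of Multivariate Analysis*, 9, 343–361.

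Mattila, P. (1995): *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press.

Nazarov, F. L. (1994): "Local Estimates for Exponential Polynomials and Their Applications to Inequalities of the Uncertainty Principle Type," *St. Petersburg Mathematical Journal*, 5, 663–717.

Newey, W. K. (1997): "Convergence Rates and Asymptotic Normality for Series Estimators," *Journal of Econometrics*, 79, 147–168.

Newey, W. K., and J. M. Robins (2018): "Cross-Fitting and Fast Remainder Rates for Semiparametric Estimation," arXiv:1801.09138.

Rakhmanov, E. A. (2007): "Bounds for Polynomials with a Unit Discrete Norm," *Annals of Mathematics*, 165, 55–88.

Ritov, Y., P. J. Bickel, A. C. Gamst, and B. J. K. Kleijn (2014): "The Bayesian Analysis of Complex, High-Dimensional Models: Can It Be CODA?" *Statistical Science*, 29, 619–639.

Ritter, K. (2000): *Average-Case Analysis of Numerical Problems*. Springer.

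Robins, J. M., and Y. Ritov (1997): "Toward a Curse of Dimensionality Appropriate (CODA) Asymptotic Theory for Semi-Parametric Models," *Statistics in Medicine*, 16, 285–319.

Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009): "Semiparametric Minimax Rates," *Electronic Journal of Statistics*, 3, 1305–1321.

Schumaker, L. L. (2007): *Spline Functions: Basic Theory*, 3rd ed. Cambridge University Press.

van der Vaart, A. W., and J. A. Wellner (1996): *Weak Convergence and Empirical Processes*. Springer.
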